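# The conditioning of the nonuniform discrete Fourier transform on oversampled, fully jittered grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number $\kappa_2$ is studied for the $m\times n$ nonuniform discrete Fourier transform matrix whose sample locations are drawn independently and uniformly, one from each of $m$ equal cells. With $m=2n$ this matrix serves as a well-conditioned test problem for fast solvers. It is shown to lie exactly at a phase transition. For $m=2n$, the condition number is asymptotic in probability to $(4\sqrt2/\pi^2)\log\log n$, and its maximum over all placements within the cells is asymptotic to $(4\sqrt2/\pi^2)\log n$. If $m/n\to\rho_*\in(1,2)$, then $\log\kappa_2$ is asymptotic in probability to $\big(\tfrac12\log\frac1{\rho_*-1}\,\log n\big)^{1/2}$. If $m>2n$, then $\kappa_2^2\le (m+2n)/(m-2n)$ for every placement, and random placements attain this bound in the limit when $m/n$ is a fixed even integer. At bounded oversampling, no diagonal reweighting of the samples improves these results by more than a constant factor.

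## 1. Introduction

Inverting the one-dimensional type-II nonuniform discrete Fourier transform (NUDFT) means solving $Vx=b$ in the least-squares sense, where

$$V_{jk}=e^{-2\pi i p_j(k-1)},\qquad 1\le j\le m,\quad 1\le k\le n .$$

Wilber, Epperly and Barnett [13] give a superfast direct solver for this problem. Their comparison with iterative methods turns on the condition number $\kappa_2(V)=\sigma_{\max}(V)/\sigma_{\min}(V)$. The easiest of their four test grids is a jittered grid with $m/n\approx2$, for which they observe $\kappa_2(V)\approx 2.0$ regardless of $n$.

The parameters of that grid are special. Neighboring samples can just collide, and the largest possible gap is exactly the Nyquist spacing $1/n$. Both of the usual sufficient conditions for good conditioning, separation and small gaps, therefore fail at their endpoints. This suggests a question.

> **The fully jittered grid.** Draw one sample location from each of $m$ equal cells. Is $\kappa_2(V)$ bounded when $m=2n$? How does the answer change with the oversampling ratio $m/n$?

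We show that it is unbounded at $m=2n$, and that the ratio two separates two different kinds of behavior. We find the growth laws at and below this ratio, with their constants.

### 1.1. Problem formulation

Let $m\ge n\ge2$. Grid 1 of [13] has the sample locations

$$p_j=\frac{m-j+1+\theta\psi_j}{m},\qquad \psi_j\in[-1,1],\qquad 1\le j\le m. \tag{1.1}$$

We always take $\theta=1/2$, as in the experiments of [13], and call the grid *fully jittered*. The ranges of the $p_j$ then tile the circle. The grid is *random* if the $\psi_j$ are independent and uniform on $[-1,1]$. Logarithms are natural.

### 1.2. A transition at twofold oversampling

**Theorem 1.1.** *For the random fully jittered grid, the following limits hold in probability as $n\to\infty$.*

*(a) If $m/n\to\rho_*\in(1,2)$, then*
$$\frac{\log\kappa_2(V)}{\sqrt{\log n}}\to\sqrt{\frac12\log\frac1{\rho_*-1}} .$$

*(b) If $m=2n$, then*
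$$\frac{\kappa_2(V)}{\log\log n}\to\frac{4\sqrt2}{\pi^2}.$$

*(c) If $m/n=\rho$ is a fixed even integer with $\rho\ge4$, then $\kappa_2(V)\to\sqrt{(\rho+2)/(\rho-2)}$.*

**Theorem 1.2.** *Consider fully jittered grids with arbitrary $\psi\in[-1,1]^m$.*

*(a) Every singular value $\sigma$ of $V$ satisfies $|\sigma^2-m|\le 2(n-1)$. In particular, if $m\ge 2n-1$, then*
$$\kappa_2(V)\le\sqrt{\frac{m+2n-2}{m-2n+2}} .$$

*(b) If $m=2n$ and $n\to\infty$, then $\max_\psi\kappa_2(V)=\big(4\sqrt2/\pi^2+o(1)\big)\log n$.*

If $m\le 2n-2$, merging neighbors in pairs makes $V$ rank deficient, so the worst case is infinite. Theorem 1.1(b) is compatible with the observation in [13], since squaring $n$ adds only about $0.4$ to the leading term.

The proofs have three ingredients.

- **A variation inequality with a remainder.** It gives Theorem 1.2(a). At $m=2n$, the remainder forces a function with small samples to be a slowly modulated wave at the Nyquist frequency.
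- **Phase locking.** The complex envelope of that wave must stay near the coordinate axes. An explicit subharmonic function measures how closely an analytic function can do so.
- **The cost of close pairs.** Below the ratio two, a large condition number requires many nearly colliding pairs in a short window. The most likely arrangement solves an energy problem, which has a solution in closed form.

### 1.3. Related work

For $m=n$, the condition number is bounded when $\theta<1/4$, by discrete versions of Kadec's theorem [8, 15]. For $1/4\le\theta<1/2$, Chen, Lin and Zhang [3] prove $\|V^{-1}\|_2=\mathcal O(n^{4\theta-3/2}\log n)$, and give a worst-case lower bound without the logarithm. This nearly settles a conjecture of Austin and Trefethen [1].

In our setting with $m=2n$, every second row forms a square system with $\theta=1/4$. Thus [3] implies $\kappa_2(V)=\mathcal O(\log n)$, the best earlier bound that we know for this grid. Theorem 1.2(b) supplies the matching lower bound and the constant. It also shows that the logarithm in [3] cannot be removed at $\theta=1/4$. Theorem 1.1(b) shows that the random grid does exponentially better.

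For $\theta<1/2$ the samples are separated, and any fixed oversampling ratio above one gives a bounded condition number [9], [15, Sec. 6]. These results exclude $\theta=1/2$. The maximum-gap theorem of Feichtinger, Gröchenig and Strohmer [4] applies when $m>2n$. It bounds the condition number of the Voronoi-weighted matrix by $(m+2n)/(m-2n)$, and Theorem 1.2(a) gives the square root of this bound without weights. Random sampling is studied by Bass and Gröchenig [2], and the expected error under jitter by Xu and Shen [14]. We know of no earlier growth law for $\kappa_2(V)$ in the range $1<m/n<2$.

Several tools are borrowed. Bounding a sampling sum by a total variation is Gallagher's approach to the large sieve [5]. Obtaining sharp constants from subharmonic functions goes back to Pichorides [10]. Our test function for $m=2n$ is a tapered form of the classical example for the constant $1/4$; see Levinson [7]. Energy problems with a constraint on the density of zeros were introduced for discrete polynomials by Rakhmanov [11].

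### 1.4. Organization

Section 2 restates the problem in terms of bandlimited functions and proves Theorem 1.2(a). Section 3 treats $m=2n$ and the other even ratios. Section 4 treats ratios below two. Consequences for solvers are in Section 5, and open cases are in Section 6. The variation inequality is proved in an appendix.

## 2. From singular values to bandlimited functions

Put $\rho=m/n$ and $t_{m-j}=n(p_j-\frac1{2m})$, and extend by $t_{j+m}=t_j+n$. The *node* $t_j$ lies in the *cell* $I_j=[j/\rho,(j+1)/\rho]$.

Let $\mathcal T_n$ be the span of the functions $e^{i\xi t}$ with $\xi=\pi(2k+1-n)/n$, $0\le k<n$. This space is invariant under translation and conjugation, and $|f|$ has period $n$ for $f\in\mathcal T_n$. Integrals and $L^2$ norms $\|\cdot\|$ are taken over one period for functions with periodic modulus, and over $\mathbb R$ for decaying functions.

With $S(f)=\sum_{j=0}^{m-1}|f(t_j)|^2$, Parseval's identity gives

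$$A:=\frac{\sigma_{\min}(V)^2}{n}=\min_{f\in\mathcal T_n}\frac{S(f)}{\|f\|^2},\qquad B:=\frac{\sigma_{\max}(V)^2}{n}=\max_{f\in\mathcal T_n}\frac{S(f)}{\|f\|^2}.$$

Both extrema are attained at real $f$. We have $\kappa_2(V)^2=B/A$, and $B\ge\rho$ because $\|V\|_F^2=mn$.

The letters $c,C$ denote positive constants. They may depend on parameters that have been fixed, but never on $n$ or on the nodes. We write $P_y(t)=y/(\pi(t^2+y^2))$ for the Poisson kernel.

### 2.1. A bound from the total variation

**Lemma 2.1.** *Let $f\in\mathcal T_n$ be real with frequencies in $[-\omega,\omega]$, and put $Q=\|f\|^2-\omega^{-2}\|f'\|^2\ge0$. Then*
$$\int|ff'|\le\frac\omega\pi\Big(2\|f\|^2-\frac Q9\Big).$$

The leading term is an $L^1$ Bernstein inequality for $f^2$, for which we claim no novelty. We need the remainder as well, and give a full proof in Appendix A.

The value $f(t_j)^2$ differs from the mean of $f^2$ at the two endpoints of $I_j$ by at most $\frac12\int_{I_j}|(f^2)'|$. The $m$-point trapezoidal rule is exact for $f^2$. Hence

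$$\big|S(f)-\rho\|f\|^2\big|\le\int|ff'| .$$

Lemma 2.1 with $\omega=\pi(n-1)/n$ now proves **Theorem 1.2(a)**. With $\omega=\pi$ it gives

$$\|f\|^2-\pi^{-2}\|f'\|^2\le 9S(f)\qquad\text{when }m=2n. \tag{2.1}$$

### 2.2. Test functions on the line

**Lemma 2.2.** *Let $\rho$ be bounded. Suppose $G\in L^2(\mathbb R)$ has spectrum in $[-\pi,\pi]$ and $|G(t)|\le M/t^2$ for $|t|\ge n/4$. Then some $f\in\mathcal T_n$ satisfies*
$$\|f\|=\|G\|+\mathcal O(Mn^{-3/2}),\qquad S(f)^{1/2}=\Big(\sum_{j\in\mathbb Z}|G(t_j)|^2\Big)^{1/2}+\mathcal O(Mn^{-3/2}).$$

*Proof.* By Poisson summation, $f(t)=\sum_l(-1)^{(n-1)l}G(t+ln)$ belongs to $\mathcal T_n$. On $[-n/2,n/2]$ it differs from $G$ by $\mathcal O(M/n^2)$. The part of $G$ outside this interval contributes $\mathcal O(Mn^{-3/2})$ to either norm. ∎

## 3. Twofold oversampling

In Sections 3.1 and 3.2 we take $m=2n$, so the cells have length $1/2$. For $w\in\mathbb C$, put

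$$f_w(t)=\operatorname{Re}(e^{-i\pi t}w),\qquad d(w)=\min(|\operatorname{Re}w|,|\operatorname{Im}w|).$$

Of any two adjacent cells, one contains a zero of $f_w$, and the other has an endpoint at which $|f_w|=d(w)$. The distance $d(w)$ to the coordinate axes is therefore the quantity to control.

### 3.1. The envelope

For real $f=\sum c_\xi e^{i\xi t}\in\mathcal T_n$, define the *envelope*

$$g(t)=e^{i\pi t}\Big(c_0+2\sum_{\xi<0}c_\xi e^{i\xi t}\Big),$$

where $c_0=0$ for even $n$. Then $f=\operatorname{Re}(e^{-i\pi t}g)$. The frequencies of $g$ lie in $[\pi/n,\pi]$, so $g$ is bounded and analytic in the upper half-plane. By (2.1) and $(\pi-|\xi|)^2\le\pi^2-\xi^2$,

$$\|g'\|^2\le CS(f),\qquad 2\|f\|^2-9S(f)\le\|g\|^2\le2\|f\|^2. \tag{3.1}$$

Any trigonometric sum $F$ with frequencies in $[-\pi,\pi]$ is reproduced by convolution with a fixed Schwartz function. Therefore $|F|^2\le CP_1*|F|^2$. Comparing Poisson kernels gives

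$$|F(t)|^2\le CY\Big(1+\frac{|t-u|^2}{Y^2}\Big)(P_Y*|F|^2)(u),\qquad Y\ge1,\quad t,u\in\mathbb R. \tag{3.2}$$

Fix $0<\eta<1/10$. Choose an even Schwartz function $\phi\ge0$ with integral one and spectrum in $(-\pi,\pi)$. By dilating it, we may assume $\int\max(\phi(t),\phi(t-\frac12))\,dt\le1+\eta$. Put $h=\phi*g$. Since $\hat\phi(\xi)^2\ge1-C\xi^2$, (3.1) gives

$$\|h\|^2\ge2\|f\|^2-CS(f). \tag{3.3}$$

**Lemma 3.1.** *There is an $n$-periodic function $D\ge0$ such that*
$$\|D\|^2\le(1+\eta)S(f),\qquad \int|h|\,(d(h)-D)_+\le CS(f).$$

*Proof.* For $k\in\frac12\mathbb Z$, define $\epsilon_k\ge0$ by $\epsilon_k^2=f(t_{2k-1})^2+f(t_{2k})^2$. These are the samples from the two cells that meet at $k$. Let $D(t)^2$ be the larger of

$$\sum_{k\in\mathbb Z}\phi(t-k)\epsilon_k^2\qquad\text{and}\qquad\sum_{k\in\mathbb Z+1/2}\phi(t-k)\epsilon_k^2 .$$

Each sample appears once in each sum, with weights that are translates by $1/2$. This gives the first bound.

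Fix $t$ and put $w=h(t)$. Suppose $d(w)=|\operatorname{Re}w|$. The other case is the same with $\mathbb Z+\frac12$ in place of $\mathbb Z$. Poisson summation gives $\sum_{k\in\mathbb Z}\phi(t-k)=1$ and $h(t)=\sum_{k\in\mathbb Z}\phi(t-k)g(k)$. As $|\operatorname{Re}g(k)|=|f(k)|$,

$$d(w)\le\sum_{k\in\mathbb Z}\phi(t-k)|f(k)|. \tag{3.4}$$

Let $\Omega^2=P_1*|g'|^2$. By Cauchy–Schwarz and (3.2),
$$|g(v)-g(t)|+|g'(v)|\le C\Omega(t)(1+|v-t|)^2 .$$
In particular, $|w-g(t)|\le C\Omega(t)$. So on $[k-\frac12,k+\frac12]$,

$$|f-f_w|+|f'-f_w'|\le E_k:=C\Omega(t)(1+|k-t|)^2 .$$

We claim that every integer $k$ satisfies

$$|w|\,(|f(k)|-\epsilon_k)\le4\epsilon_k^2+CE_k^2. \tag{3.5}$$

This is clear if $|w|\le5E_k$, so assume $|w|>5E_k$. We have $f_w(v)=\pm|w|\sin\pi(v-v_0)$ with $|v_0-k|\le1/4$. There are two cases.

- Both nodes adjacent to $k$ lie within $1/3$ of $v_0$. Between them $|f_w'|\ge\pi|w|/2$, so $f$ is monotone there. Hence $|f(k)|\le\epsilon_k$.
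- One of these nodes is at distance between $1/3$ and $3/4$ from $v_0$. Then $\epsilon_k\ge|w|/\sqrt2-E_k\ge|w|/2$, while $|f(k)|\le|w|$.

This proves (3.5). Average it with the weights $\phi(t-k)$, and use (3.4) and $\sum\phi(t-k)\epsilon_k\le D(t)$. We get $|w|(d(w)-D(t))_+\le4D(t)^2+C\Omega(t)^2$. Integrating and using (3.1) proves the second bound. ∎

### 3.2. A subharmonic function

**Lemma 3.2.** *For $0<\tau\le1$, let $\mu=\pi\tau/4$ and $\mathcal R=\{w:\eta\le\tau\log|w|\le\pi/2-\eta\}$. There is a continuous subharmonic function $U$ on $\mathbb C$ such that $U(w)\ge-C\tau^2|w|^2$ and, for all $w\in\mathbb C$ and $D\ge0$,*

$$U(w)\le D^2+C\tau|w|(d(w)-D)_+-(\mu^2-C\tau^3)|w|^2+C\tau^2|w|^2\,\mathbf 1_{w\notin\mathcal R}.$$

*The constant $C$ depends only on $\eta$.*

*Proof.* Fix a smooth nondecreasing function $T$ that vanishes on $(-\infty,0]$, equals $\tan$ on $[\eta,\pi/2-\eta]$, and is constant on $[\pi/2,\infty)$. Put $\alpha(s)=\mu T(\tau s)$. Then $\alpha,\alpha'\ge0$ and $|\alpha^{(k)}|\le C\tau^{k+1}$ for $k\le3$.

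Let $s=\log|w|$. Let $\varphi\in[-\pi/4,\pi/4]$ be the angle between $w$ and the bisector of its quadrant. Define $U(0)=0$ and

$$U(w)=e^{2s}\big[\alpha(s)\cos2\varphi-\alpha'(s)\,\varphi\sin2\varphi+C_1\tau^3\big].$$

Inside a quadrant,

$$\Delta U=\alpha''\cos2\varphi-(4\alpha''+\alpha''')\varphi\sin2\varphi+4C_1\tau^3,$$

which is nonnegative for large $C_1$. At $\varphi=\pi/4$ we have $\partial_\varphi U=-e^{2s}(2\alpha+\alpha')\le0$. Since $U$ is symmetric about each axis, the distributional Laplacian on the axes is nonnegative too. For $|w|\le1$, $U=C_1\tau^3|w|^2$. Thus $U$ is subharmonic, and the lower bound is immediate.

For the upper bound, use $|w|^2\cos2\varphi\le2|w|d(w)$ and $\varphi\sin2\varphi\ge\pi/4-C\cos2\varphi$. With $\tilde\alpha=\alpha+C\alpha'$, these give

$$U(w)\le2\tilde\alpha|w|d(w)-\tfrac\pi4\alpha'|w|^2+C_1\tau^3|w|^2 .$$

Next, $2\tilde\alpha|w|D\le D^2+\tilde\alpha^2|w|^2$ and $\tilde\alpha^2=\alpha^2+\mathcal O(\tau^3)$. Finally, $\frac\pi4\alpha'-\alpha^2=\mu^2(T'-T^2)$ equals $\mu^2$ on $\mathcal R$ and is $\mathcal O(\tau^2)$ elsewhere. ∎

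**Proposition 3.3.** *Let $m=2n$ and $Y\ge Y_0(\eta)$. For all nodes and all real $f\in\mathcal T_n$,*

$$S(f)\ge\frac{\pi^4}{8\log^2Y}\Big[(1-5\eta)\|f\|^2-C\|g(\cdot+iY)\|^2\Big].$$

*Proof.* If $h=0$, the claim follows from (3.3). Otherwise put $N^2=P_Y*|h|^2>0$ and $\tau=(\pi-6\eta)/\log Y$. The radii of $\mathcal R$ have ratio $Y^{1/2+\gamma}$, where $\gamma=\eta/(\pi-6\eta)$.

For each real $u$, choose $\lambda>0$ so that $\lambda\mathcal R$ has inner radius $\tau N(u)$. By (3.2), for large $Y$, the value $h(t)$ can exceed the outer radius in modulus only if $|t-u|\ge Y/\tau$.

The function $\lambda^2U(h/\lambda)$ is bounded and subharmonic in the upper half-plane. Its value at $u+iY$ is therefore at most its Poisson average. Lemma 3.2 gives

$$
\begin{aligned}
-C\tau^2|h(u+iY)|^2\le{}&P_Y*\big[D^2+C\tau|h|(d(h)-D)_+\big](u)-(\mu^2-C\tau^3)N(u)^2\\
&+C\tau^4N(u)^2+C\tau^2\int_{|t-u|\ge Y/\tau}P_Y(t-u)|h(t)|^2\,dt .
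\end{aligned}
$$

Integrate over one period in $u$. The last term contributes at most $C\tau^3\|h\|^2$. By Lemma 3.1 and $\|h(\cdot+iY)\|\le\|g(\cdot+iY)\|$,

$$(\mu^2-C\tau^3)\|h\|^2\le(1+\eta+C\tau)S(f)+C\tau^2\|g(\cdot+iY)\|^2 .$$

Now insert (3.3). The result follows for large $Y$, because
$$2\mu^2=\frac{(1-6\eta/\pi)^2\pi^4}{8\log^2Y}\qquad\text{and}\qquad\frac{(1-6\eta/\pi)^2}{1+\eta}>1-5\eta. \qquad ∎$$

### 3.3. Extremal patterns

A *pattern* specifies one point in each cell of a window. It *occurs to accuracy* $\epsilon$ if, after a translation by a whole number of cells, each node in the window is within $\epsilon$ of the specified point.

**Proposition 3.4.** *Let $\rho$ be a fixed even integer, let $\ell\to\infty$, and suppose $L:=\ell^6e^\ell\le n/4$. There are two patterns on windows of length $\mathcal O(L)$ with the following properties.*

*(a) If the first occurs to accuracy $\ell^{-2}$, then $B\ge\rho+2-o(1)$.*

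*(b) If the second occurs to accuracy $\ell^{-2}$, then $A\le\rho-2+o(1)$. When $\rho=2$, it gives $A\le(1+o(1))\pi^4/(8\ell^2)$.*

*Proof.* Put $\delta=e^{-\ell}$ and $\tau=\pi/(2\ell)$. In the upper half-plane, define

$$g_0(z)=(1-z^2)^{-1/2}\cos\Big(\tau\log\frac{z-1}{i(z+1)}\Big),$$

with the principal logarithm. Then $|g_0(z)|\le C|1-z^2|^{-1/2}$.

*Step 1: the distance to the axes.* For real $u$, let $r=\min|u\pm1|$ and $s=\log|(u-1)/(u+1)|$. On the real line the first factor of $g_0$ is real or imaginary, and the logarithm equals $s\pm i\pi/2$. Hence

$$|g_0(u)|^2=\frac{\cos^2\tau s+\mathcal O(\tau^2)}{|1-u^2|},\qquad d(g_0(u))^2\le\frac{\sinh^2(\pi\tau/2)\,\sin^2\tau s}{|1-u^2|}.$$

The map $u\mapsto s$ is two-to-one, and $|du|/|1-u^2|=|ds|/2$. The region $r\ge\delta$ corresponds to $|s|\le\ell+\mathcal O(1)$. Over that region, the two right-hand sides integrate to $(1+o(1))\ell$ and $(1+o(1))(\pi\tau/2)^2\ell$.

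For $r\ge\delta$ we have $|\cos\tau s|\le C\tau\log(2r/\delta)$. Replacing $u$ by $u+i\delta$ multiplies the first factor by $1+\mathcal O(\delta/r)$ and changes the logarithm by $\mathcal O(\delta/r)$. So it changes $g_0$ by at most $C\tau r^{-1/2}(\delta/r)\log(2r/\delta)$. For $r<\delta$ we have $|g_0(u+i\delta)|\le C\tau\delta^{-1/2}$.

It follows that $g_0(\cdot+i\delta)$ is within $\mathcal O(\tau)$ of $g_0\mathbf 1_{r\ge\delta}$ in $L^2$. Put $a=\ell^2/\delta$ and $g_1(t)=g_0(t/a+i\delta)$. Since $d$ is 1-Lipschitz,

$$\|g_1\|^2\sim a\ell,\qquad\|d(g_1)\|\le(1+o(1))\frac{\pi^2}{4\ell}\|g_1\|,\qquad\|g_1'\|\le C\ell^{-2}\|g_1\|. \tag{3.6}$$

The last bound is Cauchy's estimate for $g_0$ on discs of radius $\delta/2$.

*Step 2: a bandlimited function.* Call an error *negligible* if its $L^2$ norm, or its Euclidean norm over the nodes, is $\mathcal O(\ell^{-2}\|g_1\|)$. With a fixed $\phi$ as in Section 3.1, put

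$$h=\phi*\frac{g_1}{1-it/L},\qquad G=\operatorname{Re}(e^{-i\pi t}h).$$

The spectrum of $h$ lies in $[0,\pi)$. So $G$ has spectrum in $[-\pi,\pi]$, and $\|G\|^2=\|h\|^2/2$.

We have $|g_1(t)|\le Ca/|t|$ for $|t|\ge2a$, and $L=a\ell^4$. Together with (3.6), this shows that $h-g_1$ and $h'$ are negligible. Also $|h(t)|\le CaL/t^2$ for $|t|\ge L$. The samples with $|t_j|\ge L$ and the errors in Lemma 2.2 are therefore negligible.

Because $h'$ is negligible, so are the errors made by replacing $h$ with $h(k)$, and $G$ with $f_{h(k)}$, on each interval $[k,k+1]$. Moving each node by at most $\ell^{-2}$ within its cell then has a negligible effect too.

*Step 3: the patterns.* We choose points in $[k,k+1]$ for $|k|\le L+1$. If $w$ lies on an axis, then $f_w^2$ is monotone on every cell, because $\rho$ is even. Over a unit interval, its cell maxima sum to $(\rho+2)|w|^2/2$ and its cell minima sum to $(\rho-2)|w|^2/2$.

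Apply this with $w$ the point of the axes nearest to $h(k)$. Since $\|d(h)\|=o(\|h\|)$, the two choices give Rayleigh quotients $\rho\pm2+o(1)$.

For $\rho=2$, choose the second pattern differently. In one cell of $[k,k+1]$ take a zero of $f_{h(k)}$. In the other take an endpoint where $|f_{h(k)}|=d(h(k))$. The samples then have norm $\|d(g_1)\|$, up to a negligible error. By (3.6), $A\le(2+o(1))(\pi^2/4\ell)^2$. ∎

### 3.4. Proofs of the results for even ratios

*Proof of Theorem 1.2(b).* Take $Y=n\log n$ in Proposition 3.3. The frequencies of $g$ are at least $\pi/n$, so $\|g(\cdot+iY)\|\le n^{-\pi}\|g\|$. As $\eta$ is arbitrary, $A\ge(1-o(1))\pi^4/(8\log^2n)$ uniformly in the nodes. Also $B\le4$ by Theorem 1.2(a). This proves the upper bound.

For the lower bound, place the two patterns of Proposition 3.4 in disjoint windows, with $\ell=(1-\eta)\log n$. Then let $\eta\to0$. ∎

*Proof of Theorem 1.1(b) and (c).* Take $\ell=(1-\eta)\log\log n$. Either pattern occurs to accuracy $\ell^{-2}$ in a given window with probability at least $e^{-CL\log\ell}=n^{-o(1)}$. There are $n^{1-o(1)}$ disjoint windows, and they are independent. So both patterns occur with probability tending to one. With Theorem 1.2(a), this proves (c) and the lower bound in (b).

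It remains to bound $A$ from below when $m=2n$. Let $E$ be the union of the intervals $[k,k+1]$ in which both nodes lie in the middle halves of their cells. Within a period, these events are independent and have probability $1/4$.

On such an interval the two nodes are between $1/4$ and $3/4$ apart. Hence $f_w(t_{2k})^2+f_w(t_{2k+1})^2\ge|w|^2/4$ for every $w$. Taking $w=g(t)$, integrating, and using (3.1), we get

$$\int_E|g|^2\le C\big(S(f)+\|g'\|^2\big)\le CS(f).$$

Put $Y=\log n\,\log\log n$. By Hoeffding's inequality and a union bound, with probability tending to one, $E$ fills at least one eighth of every interval of length $2Y$. On this event, $P_Y*\mathbf 1_E\ge c$ everywhere.

Let $f$ be a real minimizer with $\|f\|=1$, so that $S(f)=A$. We may assume $A\le1/\log\log n$, since otherwise the required bound holds. Subharmonicity of $\log|g|$ and Jensen's inequality give

$$A^{-c}|g(u+iY)|^2\le P_Y*\big(|g|^2A^{-\mathbf 1_E}\big)(u).$$

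Integrating over a period yields $\|g(\cdot+iY)\|^2\le CA^c=o(1)$. Proposition 3.3 now gives

$$A\ge(1-5\eta-o(1))\frac{\pi^4}{8(\log\log n)^2}.$$

Since $B\le4$ and $\eta$ is arbitrary, (b) follows. ∎

## 4. Oversampling below two

In this section $\rho$ stays in a compact subset of $(1,2)$, and

$$\beta=\rho-1,\qquad\Lambda=\log(1/\beta).$$

Since $1\le B\le4$, only $A$ has to be estimated.

We identify a real function $v$ on the line with its Poisson extension $v(z)$ to the upper half-plane. Let $\mathcal D$ be the Fourier multiplier $|\xi|$, so that $\mathcal Dv=-\partial_yv$ on the boundary. Its quadratic form is

$$\mathcal E(v,w)=\int v\,\mathcal Dw=\frac1{2\pi}\iint\frac{(v(x)-v(y))(w(x)-w(y))}{(x-y)^2}\,dx\,dy .$$

The quantity $\mathcal E(v)=\mathcal E(v,v)$ is the Dirichlet integral of the extension. The double integral shows that

$$\mathcal E(v_+)\le\mathcal E(v_+,v),\qquad\mathcal E(\min(v,w))\le\mathcal E(v)+\mathcal E(w). \tag{4.1}$$

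### 4.1. The extremal profile

Define
$$\Phi(t)=\int_{|t|}^\infty\frac{\sqrt{(1-x^2)_+}}{x}\,dx,\qquad\Psi(t)=1-\sqrt{(1-t^{-2})_+},\qquad\Phi_a(t)=\Phi(t/a).$$

Then $\int\Phi=\pi/2$, $\int\Psi=\pi$, $0\le\Psi\le1$, and $\Psi=1$ on $[-1,1]$. The extension of $\Phi$ satisfies $\Phi_x-i\Phi_y=-\sqrt{1-z^2}/z-i$. Taking imaginary parts on the boundary gives

$$\mathcal D\Phi_a=\pi\delta_0-a^{-1}\Psi(t/a). \tag{4.2}$$

For $a>0$, put $b=a/\beta$ and

$$u_*=\frac{\pi a}2(\Phi_b-\Phi_a),\qquad \nu=1-\frac1\pi\mathcal Du_*=1-\frac12\Psi(t/a)+\frac\beta2\Psi(t/b).$$

The function $u_*$ will be the logarithm of the size of a test function, and $\nu$ will be its density of zeros. The formulas show that $u_*$ is nonnegative, supported on $[-b,b]$, and $\frac\pi2$-Lipschitz. Also $1/2\le\nu\le3/2$ everywhere, $\rho/2\le\nu\le\rho$ on $[-b,b]$, and $\nu=\rho/2$ on $[-a,a]$. We have

$$u_*(0)=\frac{\pi a}2\Lambda,\qquad\beta\int u_*=\frac{\pi^2a^2}4(1-\beta),\qquad\frac{\mathcal E(u_*)}\pi=\frac{\pi^2a^2}4(\Lambda-1+\beta). \tag{4.3}$$

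The last identity follows from $\int u_*\mathcal D\Phi_b=\pi u_*(0)-b^{-1}\int u_*$ and $\int\Phi_a\mathcal Du_*=\pi^2a(1-\beta)/4$. Consequently,

$$\int u_*(\rho-\nu)=\beta\int u_*+\frac{\mathcal E(u_*)}\pi=\frac{u_*(0)^2}\Lambda. \tag{4.4}$$

### 4.2. Close pairs produce a small singular value

*Proof of the lower bound in Theorem 1.1(a).* Fix $0<\eta<1$, and choose $a$ so that $u_*(0)^2=\frac12(1-\eta)\Lambda\log n$.

Let $N(t)=\int_0^t\nu$ and $y_k=N^{-1}(k)$. The function $\nu-1$ is even, has integral zero, and is $\mathcal O(a^2/t^2)$. Thus $N(t)=t+\mathcal O(a^2/|t|)$.

If $[y_k,y_{k+1}]\subset[-b,b]$, this interval has length between $1/\rho$ and $2/\rho$. So one or two cells have their left endpoint in $[y_k,y_{k+1})$. Call them a *group*. For a group of one cell, let $z_k$ be its node. For a group of two cells, let $z_k$ be their common endpoint. For all other $k$ with $|k|\le T:=\lceil a^2\rceil$, let $z_k=y_k$. In every case $z_k=y_k+\mathcal O(1)$.

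Consider the event that, in each group of two, both nodes lie within $\frac12e^{-u_*(z_k)}$ of $z_k$. A sum over the groups of two equals the sum over grouped cells minus the sum over all groups. Since $u_*$ is Lipschitz,

$$\sum_{\text{groups of two}}u_*(z_k)=\int u_*(\rho-\nu)+\mathcal O(a).$$

By (4.4), the event has probability $\exp(-2u_*(0)^2/\Lambda+\mathcal O(a))=n^{-1+\eta+o(1)}$. There are $n^{1-o(1)}$ independent translates of it. With probability tending to one, some translate occurs, and we move that translate to the origin.

Define the entire function of exponential type $\pi$

$$G(z)=\frac{\sin\pi z}{z^2-(T+1)^2}\prod_{|k|\le T}\frac{z-z_k}{z-k}.$$

We compare the logarithm of the product with $u_*(z)=\int\log|z-x|\,(\nu(x)-1)\,dx$. The signed measure

$$\sum_{|k|\le T}(\delta_{z_k}-\delta_k)-(\nu-1)\,dx$$

has a distribution function bounded by $C\min(1,T/|x|)$. Integration by parts bounds its logarithmic potential at $t+i$ by

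$$C\int\frac{\min(1,T/|x|)}{1+|x-t|}\,dx\le C\log a .$$

Also $u_*(t+i)=u_*(t)+\mathcal O(1)$, because $\mathcal Du_*$ is bounded. Hence, uniformly in real $t$,

$$a^{-C}\le(1+t^2)\,e^{-u_*(t)}\,|G(t+i)|\le a^C. \tag{4.5}$$

The function $G$ is a locally uniform limit of polynomials with only real zeros, the $z_k$ among them. Therefore $|G(t)|\le|G(t+i)|\min(1,|t-z_k|)$ for each $k$.

At a node in a group, the last factor cancels $e^{u_*}$ up to a constant. At every other node, $u_*=\mathcal O(1)$. So $|G(t_j)|\le a^C/(1+t_j^2)$ for all $j$. On the other hand, $\|G\|\ge c|G(i)|\ge a^{-C}e^{u_*(0)}$.

Lemma 2.2, with $M=a^C$, gives $A\le a^Ce^{-2u_*(0)}$. Thus $\log\kappa_2(V)\ge u_*(0)-\mathcal O(\log\log n)$. Now let $\eta\to0$. ∎

### 4.3. A small singular value requires close pairs

The converse rests on a deterministic statement.

**Proposition 4.1.** *Fix $\rho\in(1,2)$ and $R\ge1$. Let $I_j$, $j\in\mathbb Z$, be consecutive intervals of length $1/\rho$ with $0\in I_0$, and let $t_j\in I_j$. Suppose $G\in L^2(\mathbb R)$ is real, has spectrum in $[-\pi,\pi]$, and satisfies*

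$$\max_{\mathbb R}|G|=|G(0)|=e^s,\qquad\sup_j|G(t_j)|\le1,\qquad\int_{|t|\ge Rs}G^2\le1 .$$

*Let $J=\{j:|j|\le5Rs\}$. Then, as $s\to\infty$, uniformly in $G$ and the nodes,*

$$\Sigma:=\sum_{j,\,j+1\in J}\log^+\frac1{t_{j+1}-t_j}\ \ge\ (1-o(1))\frac{s^2}\Lambda .$$

*Proof.* Put $u=\frac12\log(1+G^2)$ on the real line, and let $v=P_1*u$. Then $u\ge0$, $\int u\le Cs^2$, and $\int_{|t|\ge Rs}u\le1$. For large $s$, the cells indexed by $J$ cover $[-2Rs,2Rs]$.

*Step 1: zeros.* Let $\zeta$ run over the zeros of $1+G^2$ in the upper half-plane, with multiplicity. The function $e^{2\pi iz}(1+G(z)^2)$ is bounded there. It is analytic and nonzero on the real line. Its inner–outer factorization [6, Ch. II] therefore reads

$$\tfrac12\log|1+G(z)^2|=u(z)+\gamma\operatorname{Im}z-\tfrac12\sum_\zeta\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|,\qquad\gamma\le\pi .$$

The left side is even in $\operatorname{Im}z$. Taking normal derivatives on the real line gives

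$$\mathcal Du=\gamma-\pi\sum_\zeta P^\zeta,\qquad P^\zeta(t)=\frac{\operatorname{Im}\zeta}{\pi|t-\zeta|^2}. \tag{4.6}$$

Since $\mathcal Du\in L^2$, we have $\gamma\ge0$. Convolving with $P_1$ gives

$$\sum_\zeta P^{\zeta+i}\le1-\frac1\pi\mathcal Dv. \tag{4.7}$$

In particular, $\mathcal E(v)\le\pi\int v\le Cs^2$. Integrating the Poisson extension of (4.6) vertically gives

$$v(t+i)=u(t)-2\gamma+\sum_\zeta\log\frac{|t-\zeta-2i|}{|t-\zeta|}. \tag{4.8}$$

Every term of the sum is positive, so $v(i)\ge s-2\pi$.

Call $\zeta$ *near* $t$ if $|\zeta-t|<1/10$. Each term in (4.8) is at most $CP^{\zeta+i}(t)$, plus $\log(1/|t-\zeta|)$ when $\zeta$ is near $t$. As $u(t_j)\le1$,

$$v(t_j+i)\le r_j+\sum_{\zeta\text{ near }t_j}\log\frac1{|t_j-\zeta|},\qquad r_j=1+C\sum_\zeta P^{\zeta+i}(t_j). \tag{4.9}$$

By Harnack's inequality and (4.7), $r_j\le1+C\int_{I_j}(1-\mathcal Dv/\pi)$. A primitive of $\mathcal Dv$ is the convolution of $u$ with $t/(\pi(1+t^2))$. By the bounds on $u$, this primitive is $\mathcal O(s)$ for $|t|\ge2Rs$. Hence $\sum_{j\in J}r_j\le Cs$.

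*Step 2: matching nodes with zeros.* Among the nodes indexed by $J$ and the zeros near them, repeatedly match the closest near pair whose members are both unmatched. Let $J_0$ index the matched nodes. Let $J_1$ index the nodes with no near zero, and let $J_2$ index the rest.

Because $t_{j+1}-t_{j-1}\ge1/\rho>1/2$, each node has at most one other node within distance $1/5$. Let $j\in J_2$. Every zero near $t_j$ is matched to a node within $1/5$ of $t_j$. So there is exactly one such zero $\zeta$, and it is matched to a neighbor $t_{j'}$.

The order of matching gives $|t_{j'}-\zeta|\le|t_j-\zeta|$, and so $|t_j-\zeta|\ge|t_j-t_{j'}|/2$. The pairs $\{j,j'\}$, $j\in J_2$, are disjoint. By (4.9),

$$\sum_{j\in J_1}v(t_j+i)\le Cs,\qquad\sum_{j\in J_2}v(t_j+i)\le\Sigma+Cs. \tag{4.10}$$

*Step 3: a weighted count.* Put $a=2s/(\pi\Lambda)$ and $K=s^{1/4}$, and define

$$\lambda=\pi a\,P_1*\Phi_a,\qquad\lambda_0=\min(\lambda,Kv),\qquad\chi=v+\lambda_0 .$$

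The minimum is taken on the real line and then extended harmonically. We have $\int\lambda=\pi^2a^2/2$. By (4.2), $\mathcal E(\lambda)\le\pi^3a^2\Phi_a(2i)\le Cs^2\log s$. By (4.1), both $\mathcal E(\lambda_0)$ and $\mathcal E(\chi)$ are $\mathcal O(s^{5/2})$.

Consider the oscillations of a harmonic function on the rectangles $(I_{j-1}\cup I_j\cup I_{j+1})\times[1,2]$. By the mean value property of the gradient, their squares sum to at most $C$ times the Dirichlet integral. For $\lambda_0$ and for $\chi$, Cauchy–Schwarz then bounds the sum of the oscillations over $j\in J$ by $Cs^{7/4}$.

We also have $\chi\le(1+K)v$ and $\int_{|t|\ge2Rs}v(t+i)\,dt\le Cs$. These estimates yield

$$
\begin{aligned}
\rho\int\chi&\le\sum_{j\in J}\chi(t_j+i)+Cs^{7/4},\\
\sum_{j\in J_0}\chi(t_j+i)&\le\sum_\zeta\chi(\zeta+i)+Cs^{7/4}\le\int\chi-\frac{\mathcal E(\chi,v)}\pi+Cs^{7/4},\\
\sum_{j\in J_2}\lambda_0(t_j+i)&\le\frac\rho2\int\lambda_0+Cs^{7/4}.
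\end{aligned}
$$

The second line uses the matching and (4.7). The third averages $\lambda_0(\cdot+i)$ over the disjoint double cells $I_j\cup I_{j'}$. Combining the three lines with (4.10) gives

$$\beta\int\chi+\frac{\mathcal E(\chi,v)}\pi\le\Sigma+\frac\rho2\int\lambda_0+Cs^{7/4}. \tag{4.11}$$

To replace $\lambda_0$ by $\lambda$, put $\lambda_1=\lambda-\lambda_0=(\lambda-Kv)_+$. By (4.1),

$$K\mathcal E(\lambda_1,v)\le\mathcal E(\lambda_1,\lambda)-\mathcal E(\lambda_1)\le\mathcal E(\lambda)/4 .$$

So $\mathcal E(\lambda_1,v)\le Cs^{7/4}\log s$. Since $\rho/2-\beta=(1-\beta)/2>0$ and $\lambda_0\le\lambda$, (4.11) becomes

$$\beta\int v+\frac{\mathcal E(v)}\pi+\frac{\mathcal E(\lambda,v)}\pi\le\Sigma+\frac{\pi^2a^2}4(1-\beta)+o(s^2). \tag{4.12}$$

*Step 4: comparison with the profile.* Pair (4.2), at scale $b=a/\beta$, with the nonnegative function $P_1*v$. Using $\Psi\le1$ and $a\Phi_b=\frac2\pi u_*+a\Phi_a$, we obtain

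$$\pi a\,v(i)\le\beta\int v+\frac2\pi\mathcal E(P_1*v,u_*)+\frac{\mathcal E(\lambda,v)}\pi .$$

Now $2\mathcal E(P_1*v,u_*)\le\mathcal E(v)+\mathcal E(u_*)$. By (4.3) and (4.12),

$$\pi a(s-2\pi)\le\Sigma+\frac{\pi^2a^2}4\Lambda+o(s^2).$$

Substituting $a=2s/(\pi\Lambda)$ completes the proof. ∎

*Proof of the upper bound in Theorem 1.1(a).* Fix $\rho'\in(1,\rho_*)$ and $\eta>0$. Put $\Lambda'=\log\frac1{\rho'-1}$ and $s^2=\frac12(1+2\eta)\Lambda'\log n$.

Let $f$ be a real minimizer, and dilate the line so that the cells have length $1/\rho'$. For large $n$, we still have $S(f)\le A\|f\|^2$, and the frequencies of $f$ are bounded by $\pi-2\epsilon$ for a fixed $\epsilon>0$.

Write $\operatorname{sinc}t=(\sin t)/t$. Integrating in $y$ over a period gives

$$\int\sum_{j\in\mathbb Z}\operatorname{sinc}^2(\epsilon(t_j-y))\,f(t_j)^2\,dy=\frac\pi\epsilon S(f)\le\frac{\pi A}\epsilon\int f(y)^2\,dy .$$

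So for some $y$, the function $G_1(t)=\operatorname{sinc}(\epsilon(t-y))f(t)$ satisfies

$$\sup_j|G_1(t_j)|^2\le\frac{\pi A}\epsilon\max_{\mathbb R}|G_1|^2 .$$

Suppose $\pi A/\epsilon\le e^{-2s}$. Normalize so that $\max|G_1|=e^s$, and translate a maximum point to the origin. With $k=\lceil s\rceil$, put $G(t)=G_1(t)\operatorname{sinc}^k(\epsilon t/k)$. This function has spectrum in $[-\pi,\pi]$, and $|G(t)|\le e^s(k/\epsilon|t|)^k$.

Proposition 4.1 therefore applies with $\rho'$ and $R=10/\epsilon$. For large $n$, it shows that some set $J$ of $\mathcal O(s)$ consecutive cells has $\Sigma\ge\frac12(1+\eta)\log n$.

This event is unlikely. Let $X_j\in[0,1]$ be the relative position of $t_j$ in its cell. By the arithmetic–geometric mean inequality,

$$t_{j+1}-t_j=\frac{(1-X_j)+X_{j+1}}{\rho'}\ge\sqrt{(1-X_j)X_{j+1}} .$$

Hence $\Sigma\le-\frac12\sum_{j\in J}\log(X_j(1-X_j))$. The $X_j$, $j\in J$, are independent and uniform, so $\mathbb E\,e^{\alpha\Sigma}\le C^s$ for each fixed $0<\alpha<2$.

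Choose $\alpha$ with $\alpha(1+\eta)>2$. Markov's inequality and a union bound over the $m$ positions of $J$ give

$$\mathbb P\big(\pi A/\epsilon\le e^{-2s}\big)\le mC^sn^{-\alpha(1+\eta)/2}\to0 .$$

Thus $\log\kappa_2(V)\le s+\mathcal O(1)$ with probability tending to one. Let $\eta\to0$ and $\rho'\to\rho_*$. ∎

## 5. Consequences for solvers

The conjugate gradient method on the normal equations reduces $\|V(x_k-x)\|_2$ by a factor $\epsilon$ within $\lceil\frac12\kappa_2(V)\log(2/\epsilon)\rceil$ steps in exact arithmetic [12]. Each step costs $\mathcal O(n\log n)$ operations, because $V^*V$ is Toeplitz. The theorems give the following upper bounds on the number of steps.

> **How much oversampling does a fully jittered grid need?**
> 1. For a fixed ratio $m/n>2$, $\mathcal O(\log(2/\epsilon))$ steps suffice for every grid.
> 2. For $m=2n$, $\mathcal O(\log n\,\log(2/\epsilon))$ steps suffice for every grid. For the random grid, $\mathcal O(\log\log n\,\log(2/\epsilon))$ steps suffice with probability tending to one.
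> 3. For a fixed ratio in $(1,2)$ and the random grid, $n^{o(1)}\log(2/\epsilon)$ steps suffice with probability tending to one.

Density compensation, such as the Voronoi or sinc² weighting discussed in [13], cannot remove the growth of the condition number.

**Corollary 5.1.** *For every fully jittered grid and every positive diagonal matrix $W$,*
$$\kappa_2(W^{1/2}V)\ge\sqrt{\frac n{m+2n}}\;\kappa_2(V).$$

*Proof.* Scale $W$ so that its largest entry is one. Then $\sigma_{\min}(W^{1/2}V)\le\sigma_{\min}(V)$. One row of $W^{1/2}V$ has norm $\sqrt n$, whereas $\sigma_{\max}(V)^2\le m+2n$ by Theorem 1.2(a). ∎

## 6. Extensions

The growth laws above are asymptotic, and we have not determined their lower-order terms. Three further cases are not covered.

1) The constant in Theorem 1.1(a) vanishes as $\rho_*\to2$ and diverges as $\rho_*\to1$. The laws for general sequences with $m/n\to2$ or $m/n\to1$ would need estimates that are uniform near these endpoints.

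2) For $\theta>1/2$ the cells overlap, which changes the probability of a close pair. Once three nodes can collide, the matching in Proposition 4.1 has to be changed as well.

3) In two or more dimensions, zeros are no longer isolated and there is no analytic envelope in one variable. Neither of our two main arguments applies directly.

## Appendix A. Proof of the variation inequality

Rescale so that $\omega=1$, and integrate over a full period of $f\not\equiv0$. Write $f'+if=re^{i\vartheta}$ and $q=f''+f$. Away from the finitely many zeros of $r$,

$$r'=q\cos\vartheta,\qquad r\vartheta'=r-q\sin\vartheta .$$

The functions $re^{il\vartheta}$ and $r^2e^{il\vartheta}$ are Lipschitz and periodic for each integer $l$. Put

$$M_l=\int r^2e^{il\vartheta},\qquad J_l=\int q\,re^{il\vartheta}.$$

We have $|ff'|=\frac12r^2|\sin2\vartheta|$ and $\int r^2=2\|f\|^2-Q$. The Fourier series of $|\sin2\vartheta|$ gives

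$$\pi\int|ff'|=2\|f\|^2-Q-2\sum_{k\ge1}\frac{\operatorname{Re}M_{4k}}{4k^2-1}. \tag{A.1}$$

Integrating the derivative of $r^2e^{il\vartheta}$ gives

$$M_l=\Big(\frac12+\frac1l\Big)iJ_{l-1}-\Big(\frac12-\frac1l\Big)iJ_{l+1}. \tag{A.2}$$

For $l\ge3$, let $v_l$ be the trigonometric sum with the frequencies of $f$ that solves $v_l'+ilv_l=q$. Integrating the derivative of $v_l\,re^{il\vartheta}$ gives

$$iJ_l=-\int ilv_l\,q\,H_l(\vartheta),\qquad H_l(\vartheta)=\frac{l+1}{2l}e^{i(l-1)\vartheta}-\frac{l-1}{2l}e^{i(l+1)\vartheta}. \tag{A.3}$$

Note that $|H_l|\le1$. The form $Q$ has multiplier $1-\xi^2$, and Parseval's identity yields

$$\|q\|^2\le Q,\qquad l^2\|v_l\|^2\le Q,\qquad\|v_l'\|^2\le\frac Q{4(l-1)^2}. \tag{A.4}$$

For the middle bound, average over $\pm\xi$, which is allowed since $f$ is real, and use $(1-\xi^2)(1+\xi^2/l^2)\le(1-\xi^2/l^2)^2$. For the last, use $\xi^2(1-\xi^2)\le1/4$. It follows that $|J_l|\le Q$ for $l\ge3$, and that $|M_{4k}|\le Q$ for $k\ge1$.

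To improve the bound for $M_4$, substitute $ilv_l=q-v_l'$ in (A.3). By (A.2) and (A.4), the terms containing $v_3'$ and $v_5'$ contribute at most $(\frac34\cdot\frac14+\frac14\cdot\frac18)Q=\frac7{32}Q$ in modulus.

The remaining part of $\operatorname{Re}M_4$ is the integral of $q^2$ against

$$-\tfrac12\cos2\vartheta+\tfrac25\cos4\vartheta-\tfrac1{10}\cos6\vartheta=-\tfrac25-\tfrac15x+\tfrac25x^2(2-x)\ge-\tfrac35,\qquad x=\cos2\vartheta .$$

So $\operatorname{Re}M_4\ge-(\frac35+\frac7{32})Q\ge-\frac56Q$. Since $\sum_{k\ge2}(4k^2-1)^{-1}=\frac16$, (A.1) gives

$$\pi\int|ff'|\le2\|f\|^2-Q+2\Big(\frac5{18}+\frac16\Big)Q=2\|f\|^2-\frac Q9. \qquad ∎$$

## References

[1] A. P. Austin and L. N. Trefethen, *Trigonometric interpolation and quadrature in perturbed points*, SIAM J. Numer. Anal., 55 (2017).

[2] R. F. Bass and K. Gröchenig, *Random sampling of multivariate trigonometric polynomials*, SIAM J. Math. Anal., 36 (2005), pp. 773–795.

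[3] L. Chen, R. Lin, and H. Zhang, *Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling*, arXiv:2608.21960, 2026.

[4] H. G. Feichtinger, K. Gröchenig, and T. Strohmer, *Efficient numerical methods in non-uniform sampling theory*, Numer. Math., 69 (1995), pp. 423–440.

[5] P. X. Gallagher, *The large sieve*, Mathematika, 14 (1967), pp. 14–20.

[6] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[7] N. Levinson, *Gap and Density Theorems*, American Mathematical Society, 1940.

[8] J. Marzo and K. Seip, *The Kadets 1/4 theorem for polynomials*, Math. Scand., 104 (2009); arXiv:0712.3478.

[9] J. Ortega-Cerdà and J. Saludes, *Marcinkiewicz–Zygmund inequalities*, J. Approx. Theory, 145 (2007), pp. 237–252.

[10] S. K. Pichorides, *On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov*, Studia Math., 44 (1972), pp. 165–179.

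[11] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996), pp. 1213–1228.

[12] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.

[13] H. Wilber, E. N. Epperly, and A. H. Barnett, *Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semi-separable least squares*, arXiv:2404.13223, 2024.

[14] H. Xu and Y. Shen, *Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models*, arXiv:2609.29286, 2026.

[15] A. Yu and A. Townsend, *On the stability of unevenly spaced samples for interpolation and quadrature*, arXiv:2202.04722, 2022.
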